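# A short proof of the unbiased risk estimate for singular real and complex Wishart matrices under an invariant quadratic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konno (2009) obtained an unbiased estimate of the invariant quadratic risk for a class of rotation-equivariant covariance estimators, based on $n$ real or complex centred normal observations in dimension $p>n$. We give a short proof that treats both fields at once, under differentiability and integrability conditions implied by those used in his proof. It consists of two one-dimensional integrations by parts, one in an eigenvalue and one in the angle of a plane rotation. No formula for the derivatives of sample eigenvectors is needed. His dominance theorem for Haff-type estimators follows from the monotonicity of a quadratic polynomial, which also gives the exact range of positive shrinkage constants for which dominance holds.

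*Mathematics Subject Classification.* Primary 62H12; secondary 62F10.

*Key words and phrases.* Unbiased risk estimate, singular Wishart distribution, Stein–Haff identity, Haar measure.

## 1 Introduction

The risk of a covariance estimator under the loss $\operatorname{Tr}(\widehat\Sigma\Sigma^{-1}-I_p)^2$ has one term linear in $\Sigma^{-1}$ and one quadratic in it. For a nonsingular Wishart matrix, the methods of Stein [11] and Haff [4, 5] remove the unknown parameter from both. For a singular Wishart matrix, Kubokawa and Srivastava [7] treated the linear term. Konno [6, Theorems 2.4 and 3.4] obtained the whole risk, over the real and the complex field. He deduced that estimators of Haff's type dominate every scalar multiple of the Wishart matrix [6, Propositions 2.2 and 3.2]. Later work covers singular population covariances [1, 13] and elliptical models [3].

The proof in [6] establishes a Wishart identity, computes the derivative of every eigenvector entry with respect to every data entry, and evaluates the resulting multiple sums. These steps are then repeated for complex matrices. Dominance is obtained by a further integration by parts and bounds on traces.

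We instead cut $\Sigma^{-1}$ into the blocks $P_j\Sigma^{-1}P_k$, where the $P_k$ are the sample eigenprojections. A diagonal block is removed by varying one eigenvalue. An off-diagonal block is removed by rotating two eigenvectors in their plane. Adding the blocks gives the linear and the quadratic identity in a few lines each, and the field enters through a single constant. Dominance needs only the quadratic identity.

Both devices are known. Integration by parts against the eigenvalue density is the method of Sheena [10], used in the singular case in [7]. The rotation step is an instance of the Schwinger–Dyson identity for Haar measure; see, for example, [2]. Our contribution is their combination into a single proof of Konno's results. A full-rank risk formula is also found in [10, Theorem 4.1]. We know that paper only through the accounts in [1, 6, 13], and we do not claim that the rotation step is absent from it.

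Section 2 gives the results for real matrices, and Section 3 gives those for complex matrices. The two integration-by-parts formulas and the remaining proofs are in Section 4.

## 2 Real case

Let $1\le n<p$, let $\Sigma$ be positive definite, and put $K=\Sigma^{-1}$. Let $X$ be an $n\times p$ real matrix with independent $N_p(0,\Sigma)$ rows. So that the formulas will also serve in Section 3, we write $*$ for the transpose and set

$$
\gamma=2,\qquad c=p-n+1-\gamma,\qquad N=p+n-1+\gamma .
$$

Then $c\ge0$, and the density of $X$ is proportional to $\exp\{-\operatorname{Tr}(KX^*X)/\gamma\}$.

Almost surely $S=X^*X=\sum_{k=1}^n\ell_kP_k$, where the $P_k$ are orthogonal projections of rank one and $\ell$ lies in $\mathbb R^n_>=\{\ell_1>\dots>\ell_n>0\}$. For $\psi:\mathbb R^n_>\to\mathbb R^n$ put

$$
M_\psi=\sum_{k=1}^n\psi_k(\ell)P_k,\qquad q_k=\operatorname{Tr}(KP_k)>0,\qquad Q=I_p-\sum_{k=1}^nP_k .
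$$

Sums run over $1,\dots,n$ unless indicated otherwise, and $\partial_k=\partial/\partial\ell_k$.

### 2.1 The Stein–Haff identities for singular real Wishart matrices

We call $\psi$ *regular* (at the given $\Sigma$) if it is differentiable, is bounded on each set $C_\varepsilon=\{\ell\in\mathbb R^n_>:\ \ell_n\ge\varepsilon,\ \ell_1\le1/\varepsilon\}$, and the random variables

$$
\psi_k,\qquad \frac{\psi_k}{\ell_k},\qquad \partial_k\psi_k,\qquad \frac{\psi_k-\psi_b}{\ell_k-\ell_b}\quad(b\ne k)
$$

are all integrable. Define

$$
D_k\psi=c\,\frac{\psi_k}{\ell_k}+\gamma\,\partial_k\psi_k+\sum_{b\ne k}\frac{\psi_k-\psi_b}{\ell_k-\ell_b},
$$

$$
T_k\varphi=c\,\frac{\varphi_k^2}{\ell_k}+2\gamma\,\varphi_k\partial_k\varphi_k+2\varphi_k\sum_{b\ne k}\frac{\varphi_k-\varphi_b}{\ell_k-\ell_b},
$$

and $T\varphi=(T_1\varphi,\dots,T_n\varphi)$. This vector is called $\varphi^{(1)}$ in [6].

**Theorem 2.1.** *If $\psi$ is regular, then*

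$$
\mathbb E[KM_\psi]=\mathbb E\sum_k\Big[(D_k\psi)P_k+\frac{\psi_k}{\ell_k}\{Q-(p-n)P_k\}\Big]. \tag{2.1}
$$

*In particular, $\mathbb E\operatorname{Tr}(KM_\psi)=\mathbb E\sum_kD_k\psi$.*

**Theorem 2.2.** *If $\varphi$ is regular and all $\varphi_k^2/\ell_k$ and $T_k\varphi$ are integrable, then*

$$
\mathbb E[M_\varphi KM_\varphi]=\mathbb E[M_{T\varphi}]. \tag{2.2}
$$

Identity (2.1) is that of [6, Theorem 2.2]. Multiplying (2.2) by $K$ and taking traces gives the identity of [6, Theorem 2.3].

### 2.2 Unbiased risk estimate for invariant estimators

Write $R(\widehat\Sigma,\Sigma)=\mathbb E\operatorname{Tr}\{(\widehat\Sigma K-I_p)^2\}$.

**Theorem 2.3.** *If $\varphi$ and $T\varphi$ are regular and all $\varphi_k^2/\ell_k$ are integrable, then*

$$
R(M_\varphi,\Sigma)=p+\mathbb E\sum_kD_k(T\varphi-2\varphi).
$$

*Proof.* The loss equals $\operatorname{Tr}(KM_\varphi KM_\varphi)-2\operatorname{Tr}(KM_\varphi)+p$. Under the hypotheses of Theorem 2.2 alone, this gives

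$$
R(M_\varphi,\Sigma)=p+\mathbb E\sum_kq_k\,(T_k\varphi-2\varphi_k). \tag{2.3}
$$

Now apply Theorem 2.1 to $\psi=T\varphi-2\varphi$. $\square$

**Remark 2.1.** This is [6, Theorem 2.4]. The proof given there applies [6, Theorem 2.2] to $\varphi$ and to $T\varphi$, and [6, Theorem 2.3] to $\varphi$. We read its hypothesis as the conditions for these three applications. Some condition on $T\varphi$ is unavoidable, since the formula differentiates it. Section 4.4 checks that these conditions imply ours.

### 2.3 Alternative estimators

Note that $N=c+2\gamma+2(n-1)$. For $\varphi=a\ell$ we therefore have $T\varphi=Na^2\ell$, and (2.3) gives

$$
R(aS,\Sigma)=p+np(Na^2-2a).
$$

So the best multiple of $S$ is $S/N$. With $S^+$ the Moore–Penrose inverse, consider

$$
\widehat\Sigma_t=\frac1N\Big(S+\frac{t}{\operatorname{Tr}S^+}\,SS^+\Big),\qquad t^*=\frac{2(n-1)}{c+2\gamma}.
$$

**Proposition 2.1.** *If $0<t\le t^*$, then $R(\widehat\Sigma_t,\Sigma)<R(S/N,\Sigma)$ for every $\Sigma$.*

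*Proof.* The hypothesis forces $n\ge2$. Put $h=1/\operatorname{Tr}S^+$ and $w_k=h/\ell_k\in(0,1)$, so that $\partial_kh=w_k^2$. Then $\widehat\Sigma_t=M_\varphi$ with $\varphi_k=(\ell_k+th)/N$, and

$$
T_k\varphi=N^{-2}(\ell_k+th)\{N+tw_k(c+2\gamma w_k)\}.
$$

Both $\varphi_k$ and $T_k\varphi$ are at most a constant times $\ell_k$. The derivatives $\partial_k\varphi_k$ and the divided differences of $\varphi$ are bounded. Hence (2.3) applies. Since $\ell_kw_k=h$,

$$
T_k\varphi-2\varphi_k=-\frac{\ell_k}{N}+\frac{th}{N^2}\,g(w_k),\qquad g(w)=(1+tw)(c+2\gamma w)-N .
$$

The first term is the value at $t=0$, so

$$
R(\widehat\Sigma_t,\Sigma)-R(S/N,\Sigma)=\frac t{N^2}\,\mathbb E\sum_khq_k\,g(w_k). \tag{2.4}
$$

The function $g$ is strictly increasing on $[0,1]$, and $g(1)=(c+2\gamma)(t-t^*)\le0$. $\square$

Here $t^*=2(n-1)/(p-n+3)$. The upper limit in [6, Proposition 2.2] is $t^*(p-n-1)/(p-n+1)$, so that proposition follows. We claim no priority for the larger sufficient range: with dimension and degrees of freedom exchanged, it is the range given by [1, Proposition 2]. The next statement, which is not needed for Konno's results, shows that it cannot be enlarged.

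**Proposition 2.2.** *If $t>t^*$, then $R(\widehat\Sigma_t,\Sigma)>R(S/N,\Sigma)$ for some $\Sigma$.*

## 3 Complex case

Now let $X$ be an $n\times p$ complex matrix with density proportional to $\exp\{-\operatorname{Tr}(KX^*X)\}$. Here $n<p$, the matrix $\Sigma=K^{-1}$ is Hermitian positive definite, and $*$ is the conjugate transpose. Keep the definitions of Section 2 with

$$
\gamma=1,\qquad\text{so that}\qquad c=p-n,\quad N=p+n,\quad t^*=\frac{2(n-1)}{p-n+2}.
$$

**Theorem 3.1.** *With these constants, Theorems 2.1–2.3 and Propositions 2.1 and 2.2 hold for complex $X$.*

No separate proof is required, because every argument in Sections 2 and 4 is written for both values of $\gamma$. With the reading in Remark 2.1, Theorem 3.1 contains [6, Theorem 3.4]. It also contains [6, Proposition 3.2], whose upper limit is $t^*(p-n)/(p-n+1)$.

## 4 Proofs

### 4.1 Two integrations by parts

Put $\ell_k=0$ for $k>n$. Given $X$, choose $U=(u_1,\dots,u_p)$ uniformly among the orthonormal bases with $Su_k=\ell_ku_k$, and put $P_k=u_ku_k^*$ for all $k\le p$. With respect to $d\ell$ and Haar measure, $(\ell,U)$ has density

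$$
\rho(\ell,U)\propto\Big\{\prod_k\ell_k^{\,c}\prod_{j<k\le n}(\ell_j-\ell_k)^2\,\exp\Big(-\sum_k\ell_kq_k\Big)\Big\}^{1/\gamma}. \tag{4.1}
$$

This is the normal density times the classical Jacobian of the singular value decomposition; see [14, 8].

For completeness, here is that Jacobian. Write $X=V\Delta U^*$ with $\Delta=[\operatorname{Diag}(d),0]$ and $d_k=\sqrt{\ell_k}$. By invariance it suffices to differentiate at $V=I_n$, $U=I_p$. There $\dot X=A\Delta+\dot\Delta-\Delta B$ with $A^*=-A$ and $B^*=-B$, and this linear map splits into blocks:

- for $j<k\le n$, $\ (\dot X_{jk},\overline{\dot X_{kj}})=(d_kA_{jk}-d_jB_{jk},\ d_kB_{jk}-d_jA_{jk})$;
- for $j\le n<k$, $\ \dot X_{jk}=-d_jB_{jk}$;
- on the diagonal, $\dot X_{jj}=\dot d_j+d_j(A_{jj}-B_{jj})$, where the last term is purely imaginary.

The kernel does not depend on $d$, and the field has real dimension $\beta=2/\gamma$. The Jacobian is therefore proportional to $\prod_{j<k}(d_j^2-d_k^2)^\beta\prod_jd_j^{\beta(p-n+1)-1}$. Substituting $\ell_j=d_j^2$ gives (4.1).

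**Lemma 4.1.** *Let $k\le n$.*

(a) *For $j\le p$ with $j\ne k$,*

$$
\mathbb E[P_jKP_k\mid\ell]=\frac{\mathbb E[P_j-P_k\mid\ell]}{\ell_k-\ell_j}.
$$

(b) *If $f(\ell)$ is bounded and differentiable, vanishes outside some $C_\varepsilon$, and has $\mathbb E|\partial_kf|<\infty$, then*

$$
\mathbb E[fP_kKP_k]=\mathbb E\Big[\Big(c\,\frac f{\ell_k}+\gamma\,\partial_kf+2\sum_{b\ne k}\frac f{\ell_k-\ell_b}\Big)P_k\Big].
$$

*Proof.* (a) Fix $\ell$ and rotate $(u_j,u_k)$ through an angle $\theta$, so that $\dot u_j=u_k$ and $\dot u_k=-u_j$. With $\kappa=u_j^*Ku_k$, we have $P_jKP_k=\kappa\,u_ju_k^*$ and

$$
\frac d{d\theta}\big(u_ju_k^*\,\rho\big)=\Big\{P_k-P_j+(\ell_k-\ell_j)\,\frac{\kappa+\bar\kappa}{\gamma}\,u_ju_k^*\Big\}\rho .
$$

The Haar integral of the left side is zero, by invariance. In the real case $(\kappa+\bar\kappa)/\gamma=\kappa$. In the complex case $\gamma=1$, and the term with $\bar\kappa$ integrates to zero, because $u_j\mapsto\sqrt{-1}\,u_j$ changes its sign and preserves $\rho$. This proves (a).

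(b) Fix $U$ and all eigenvalues except $\ell_k$. By (4.1),

$$
\gamma\,\partial_k(f\rho)=\Big(c\,\frac f{\ell_k}+\gamma\,\partial_kf+2\sum_{b\ne k}\frac f{\ell_k-\ell_b}-fq_k\Big)\rho .
$$

Every term is integrable, since $\rho/|\ell_k-\ell_b|$ is bounded on $C_\varepsilon$. The function $f\rho$ tends to zero at both ends of the range of $\ell_k$: the factor $\rho$ vanishes at ties, and $f$ vanishes near $0$ and $\infty$. A differentiable function with integrable derivative obeys the fundamental theorem of calculus [9, Theorem 7.21]. So the integral over $\ell_k$ is zero for almost every value of the other variables. Multiply by $P_k$, integrate over those variables, and use $q_kP_k=P_kKP_k$. $\square$

To reduce to functions that vanish outside some $C_\varepsilon$, fix a smooth, compactly supported $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$. Put $\chi(\ell)=\prod_k\eta(r^{-1}\log\ell_k)$. Then

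$$
0\le\chi\le1,\qquad |\partial_k\chi|\le\frac{\sup|\eta'|}{r\ell_k},\qquad \chi\to1\quad\text{as }r\to\infty. \tag{4.2}
$$

### 4.2 Proof of Theorem 2.2

Suppose first that $\varphi$ vanishes outside some $C_\varepsilon$. Expand

$$
M_\varphi KM_\varphi=\sum_k\varphi_k^2\,P_kKP_k+\sum_{j\ne k}\varphi_j\varphi_k\,P_jKP_k .
$$

By Lemma 4.1(b) and (a), the two sums have the same expectations as

$$
\sum_k\Big(c\,\frac{\varphi_k^2}{\ell_k}+2\gamma\varphi_k\partial_k\varphi_k+2\sum_{b\ne k}\frac{\varphi_k^2}{\ell_k-\ell_b}\Big)P_k
\qquad\text{and}\qquad
-2\sum_k\sum_{b\ne k}\frac{\varphi_k\varphi_b}{\ell_k-\ell_b}\,P_k .
$$

These add up to $M_{T\varphi}$.

In general, apply this to $\chi\varphi$. We have $T_k(\chi\varphi)=\chi^2T_k\varphi+2\gamma\chi\varphi_k^2\partial_k\chi$, which tends to $T_k\varphi$ in $L^1$ by (4.2). The matrix $\chi^2M_\varphi KM_\varphi$ is positive semidefinite, so Fatou's lemma applied to its trace shows that $M_\varphi KM_\varphi$ is integrable. Dominated convergence gives (2.2). $\square$

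### 4.3 Proof of Theorem 2.1

Suppose first that $\psi$ vanishes outside some $C_\varepsilon$, and expand

$$
KM_\psi=\sum_{k\le n}\sum_{j\le p}\psi_k\,P_jKP_k .
$$

By Lemma 4.1, the terms with $j=k$, the other terms with $j\le n$, and the terms with $j>n$ have the same expectations as, respectively,

$$
\sum_k\Big(c\,\frac{\psi_k}{\ell_k}+\gamma\partial_k\psi_k+2\sum_{b\ne k}\frac{\psi_k}{\ell_k-\ell_b}\Big)P_k,\qquad
-\sum_k\sum_{b\ne k}\frac{\psi_k+\psi_b}{\ell_k-\ell_b}P_k,\qquad
\sum_k\frac{\psi_k}{\ell_k}\{Q-(p-n)P_k\}.
$$

Adding gives (2.1). In general, apply this to $\chi\psi$ and let $r\to\infty$, using $D_k(\chi\psi)=\chi D_k\psi+\gamma\psi_k\partial_k\chi$ and (4.2). The trace identity follows from $\operatorname{Tr}Q=p-n$. $\square$

The risk formula and the dominance theorem are now proved over both fields. The last two subsections compare hypotheses and prove sharpness.

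### 4.4 Proof of the assertion in Remark 2.1

In [6] the eigenvalue functions are differentiable on $\{\ell_1\ge\dots\ge\ell_n>0\}$, so they are bounded on each $C_\varepsilon$. The remaining conditions there amount to

$$
\mathbb E\big[\|X\|^2\|G\|\big]<\infty,\qquad\mathbb E\big[\|X\|\,\|\nabla_XG\|\big]<\infty, \tag{4.3}
$$

where $\nabla_XG$ is the array of first derivatives, taken as Wirtinger derivatives in the complex case. They are imposed on $G=M_{\psi/\ell}$ for $\psi=\varphi$ and $\psi=T\varphi$, and on $G=M_{\varphi/\ell}KM_\varphi$.

For $j\le n$ and $k\le p$, let a dot denote $\partial/\partial z$ at $z=0$ along $X(I_p+z\,u_ju_k^*)$. By (4.3), $\dot G$ is integrable.

First take $G=M_y$ with $y_k=\psi_k/\ell_k$, and set $y_k=0$ for $k>n$. For $k=j$ the perturbation only rescales $\ell_j$, so $u_j^*\dot Gu_j=\gamma\ell_j\partial_jy_j$. For $k\ne j$, differentiating $SG=GS$ and using $u_j^*\dot Su_k=\ell_j$ gives

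$$
u_j^*\dot Gu_k=\ell_j\,\frac{y_j-y_k}{\ell_j-\ell_k}.
$$

The case $k=p$ shows that $y_j$ is integrable. Hence so are

$$
\partial_j\psi_j=y_j+\ell_j\partial_jy_j\qquad\text{and}\qquad\frac{\psi_j-\psi_k}{\ell_j-\ell_k}=y_k+\ell_j\,\frac{y_j-y_k}{\ell_j-\ell_k}.
$$

Also $|\psi_j|\le\|X\|^2\|G\|$. Thus $\psi$ is regular.

Next take $G=M_{\varphi/\ell}KM_\varphi$ and $k=p$. The perturbed $X$ annihilates $u_p-zu_j$, and therefore so does the perturbed $G$. Differentiating gives $\dot Gu_p=Gu_j$. Thus $u_j^*Gu_j=q_j\varphi_j^2/\ell_j$ is integrable. Since $q_j\ge\lambda_{\min}(K)>0$, so is $\varphi_j^2/\ell_j$. $\square$

### 4.5 Proof of Proposition 2.2

We let the population eigenvalues separate, a device used by Takemura and Sheena [12]. Formula (2.4) holds for every $t>0$, and now $g(1)>0$. If $n=1$, then $w_1=1$ and we are done.

Otherwise take $\Sigma=\operatorname{Diag}(\lambda I_{n-1},I_{p-n+1})$. Write $X=Z\Sigma^{1/2}$, where $Z=[Z_1,Z_2]$ is standard normal and $Z_1$ has $n-1$ columns. Then $XX^*=\lambda Z_1Z_1^*+Z_2Z_2^*$, and $Z_1Z_1^*$ has rank $n-1$ almost surely. As $\lambda\to\infty$, we get $\ell_{n-1}\to\infty$ while $\ell_n\le\|Z_2\|^2$. So $w_n\to1$ and $w_k\to0$ for $k<n$.

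For the unit vector $v_k=Xu_k/\sqrt{\ell_k}$ we have $hq_k=w_k\ell_kq_k=w_k\,v_k^*ZZ^*v_k$. The sum in (2.4) is therefore bounded in absolute value by a constant times $\|Z\|^2$. Its lower limit is at least $g(1)\lambda_{\min}(ZZ^*)>0$. By Fatou's lemma, (2.4) is positive for large $\lambda$. $\square$

## References

[1] Chételat, D. and Wells, M. T. (2016). Improved second order estimation in the singular multivariate normal model. *J. Multivariate Anal.* **147** 1–19. arXiv:1509.02451.

[2] Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* **222** 172–215.

[3] Haddouche, A. M., Fourdrinier, D. and Mezoued, F. (2021). Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions. *J. Multivariate Anal.* **181** 104680.

[4] Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* **9** 531–544.

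[5] Haff, L. R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. *Ann. Statist.* **8** 586–597.

[6] Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. *J. Multivariate Anal.* **100** 2237–2253. Numbering follows the version of March 30, 2009.

[7] Kubokawa, T. and Srivastava, M. S. (2008). Estimation of the precision matrix of a singular Wishart distribution and its application in high-dimensional data. *J. Multivariate Anal.* **99** 1906–1928.

[8] Ratnarajah, T. and Vaillancourt, R. (2005). Complex singular Wishart matrices and applications. *Comput. Math. Appl.* **50** 399–411.

[9] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[10] Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Statist. Soc.* **25** 35–48.

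[11] Stein, C. (1986). Lectures on the theory of estimation of many parameters. *J. Sov. Math.* **34** 1373–1403.

[12] Takemura, A. and Sheena, Y. (2002). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed. Technical report METR 02-13, University of Tokyo.

[13] Tsukuma, H. (2015). Estimation of a high-dimensional covariance matrix with the Stein loss. arXiv:1506.00748.

[14] Uhlig, H. (1994). On singular Wishart and singular multivariate beta distributions. *Ann. Statist.* **22** 395–405.
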